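# Stable equilibria of multi-agent reinforcement learning in repeated prisoner's dilemma: a folk theorem without mutual defection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two players of the repeated prisoner's dilemma who take turns in solving their Bellman optimality equations, with the complete history as the state. We ask which equilibria attract this process after the initial strategy has been changed at a sparse random set of histories. We prove that the payoffs which stable equilibria of patient players can maintain after every history are exactly the individually rational payoffs that are feasible without mutual defection. When $T+S>2P$, stability requires unbounded memory: from a random perturbation of any finite-memory strategy, patient learners almost surely never converge.

## 1. Introduction

In the repeated prisoner's dilemma, patient players can sustain any feasible and individually rational payoff in equilibrium [1]. This folk theorem permits cooperation, but it permits permanent defection equally well. A main reason for modeling players as learners is the hope that learning will decide among these equilibria.

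Usui and Ueda [2] considered players who alternately learn an optimal strategy against each other. They found that All-$D$, Grim and Win-stay Lose-shift (WSLS) are the generic symmetric fixed points among deterministic memory-one strategies. They also asked how such fixed points relate to subgame perfect equilibria, in which arbitrary histories matter. Later work treated memory two [3], basins of attraction [4, 5] and the effect of fluctuations [6]. Askenazi-Golan et al. [7] showed that strict finite-recall equilibria are locally attracting for a family of learning dynamics, which yields a folk theorem for learning. In all these studies the memory of the learners is bounded in advance, and All-$D$ is an attractor.

Outside reinforcement learning, inefficient equilibria have been excluded by evolutionary stability with mistakes or complexity costs [8, 9, 10] and by strategic stability [11]. Robustness to incomplete information also restricts the equilibrium set [12]. These criteria involve mutants, trembles or uncertain payoffs, none of which is present here.

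In this paper we remove the bound on memory from the process of [2] and determine which payoffs are stable. The answer is the folk theorem with the outcome $(D,D)$ deleted from the payoff matrix. We also show that, under the usual condition $T+S>2P$, patient learners have no stable finite-memory equilibrium. Our notion of stability, and the idea of deriving it from the erosion of errors, are modeled on Toom's theory of cellular automata [13], although we perturb only the initial condition. We also borrow the form of Abreu's simple strategies [14] and the viewpoint of recursive distributional equations on trees [15].

Section 2 defines the process and its stability. Section 3 states and proves the results, with one lemma deferred to Appendix A. Section 4 evaluates them for concrete payoffs, and Section 5 lists what remains open.

## 2. Model

The players are $a\in\{1,2\}$, and $-a$ is the opponent of $a$. An outcome $\sigma=(\sigma_1,\sigma_2)$ is one of $CC,CD,DC,DD$. The corresponding payoff pairs $r(\sigma)$ are $(R,R),(S,T),(T,S),(P,P)$, where $T>R>P>S$ and $2R>T+S$. The discount factor is $\gamma\in(0,1)$. In all proofs we subtract $P$ from the payoffs, so that $P=0$, and write
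$$g:=T-R>0,\qquad l:=P-S>0 .$$

A history $h$ is a finite word of outcomes. Two histories are *incomparable* if neither extends the other, and $B(h,d):=\{hw:|w|<d\}$. A strategy assigns $C$ or $D$ to every history. It has *finite memory* if, for some $k$, it depends only on the last $k$ outcomes of histories of length at least $k$.

Learning starts from a strategy $s_0$ of player 2. Let $a(n)=1$ for odd $n$ and $a(n)=2$ for even $n$. In game $n\ge1$, player $a=a(n)$ finds the bounded solution of the Bellman optimality equation
$$V_n(h)=\max_{\sigma:\ \sigma_{-a}=s_{n-1}(h)}\{r_a(\sigma)+\gamma V_n(h\sigma)\}.\tag{1}$$
The new strategy $s_n$ takes a maximizing action at every history, with ties resolved in favor of $D$. Two elementary facts will be used throughout.

- **(F1)** We have $0\le V_n\le T/(1-\gamma)$. Changing $s_{n-1}$ outside $B(h,d)$ changes $V_n(h)$ by at most $\gamma^dT/(1-\gamma)$. In particular, the best-response relation is preserved by pointwise limits.
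- **(F2)** The process on the extensions of $h$ depends only on $s_0$ on the extensions of $h$. If the entries of $s_0$ are independent, the processes below incomparable histories are independent.

An *equilibrium* is a pair $\pi=(\pi_1,\pi_2)$ of strategies that are best responses to each other at every history, that is, a pure subgame perfect equilibrium. Its values are denoted by $U_a(h)$. Player $a$ *complies* at $h$ by playing $\pi_a(h)$ and *deviates* otherwise. The outcome in which both players deviate is the *double deviation*.

To test $\pi$, we obtain $s_0$ from $\pi_2$ by reversing each entry independently with probability $\varepsilon\in(0,1)$. We say that $h$ *errs* in game $n$ if $s_n(h)\neq\pi_{a(n)}(h)$. The equilibrium is **stable** if both of the following hold.

- **(S1)** $\sup_{n,h}\Pr(h\text{ errs in game }n)\to0$ as $\varepsilon\to0$.
- **(S2)** For all small $\varepsilon$, almost surely every history errs in only finitely many games.

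A pair $v=(v_1,v_2)$ is a **stable payoff** if, for every $\eta>0$ and all $\gamma$ sufficiently close to 1, some stable equilibrium satisfies
$$|(1-\gamma)U_a(h)-v_a|\le\eta\qquad(a=1,2)\tag{2}$$
at every history $h$. Thus $v$ describes lasting behavior, to which the players return after mistakes. The payoff at the empty history alone would be uninformative, since a stable equilibrium remains stable when it is preceded by any number of rounds of unconditional defection.

## 3. Results

If stability is dropped from the last definition, the folk theorem allows all individually rational points in the convex hull of the four payoff pairs. Stability deletes one of the four.

**Theorem 1.** *In every prisoner's dilemma, the set of stable payoffs is*
$$\{v\in\operatorname{conv}\{(R,R),(S,T),(T,S)\}:\ v_1\ge P,\ v_2\ge P\}.$$
*Equivalently, a feasible and individually rational $v$ is stable if and only if $v_1+v_2\ge T+S$.*

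The second theorem describes learning from finite-memory initial conditions. It covers the uniformly random strategy, as well as an $\varepsilon$-perturbation of any finite-memory strategy for any $\varepsilon\in(0,1)$.

**Theorem 2.** *Suppose that*
$$\gamma^2>\frac{\max\{T-R,\ P-S\}}{T-P}.$$
*Let the entries of $s_0$ be independent, and let $\Pr(s_0(h)=C)\in(0,1)$ be a finite-memory function of $h$. Then there is $\delta>0$ such that*
$$\limsup_{n\to\infty}\Pr\big(s_{n+2}(h)\ne s_n(h)\big)\ge\delta\quad\text{for every }h .$$
*Almost surely, the fraction of histories of length $d$ at which some player changes action infinitely often has lower limit at least $\delta$ as $d\to\infty$.*

We treat the two sides of the line $v_1+v_2=T+S$ separately, and then prove Theorem 2.

### 3.1 Case 1: $v_1+v_2<T+S$

**Proposition 1.** *Let $v_1,v_2\ge P$ and $v_1+v_2<T+S$. There is $\eta>0$ such that, whenever $1-\gamma\le\eta$, every equilibrium satisfying (2) at all extensions of some history violates (S1).*

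We work among the extensions of that history. Put
$$\theta:=T+S-v_1-v_2,\qquad c:=\theta^2/(2T)<\theta/2 .$$
The constants implicit in $O(\eta)$ depend only on the payoffs and $v$. For a word $w=\sigma^0\cdots\sigma^{k-1}$, define the excess payoff of player $b$ by
$$x_b(w):=(1-\gamma)\sum_{i<k}\gamma^i\big(r_b(\sigma^i)-v_b\big).$$

Suppose that $a$ cooperates in every round of a word $u$ while $-a$ complies. The joint payoff of each round is at least $T+S$. Moreover $x_a(u)\le2\eta$, by (2) and the optimality of $\pi_a$. Hence
$$x_1(u)+x_2(u)\ge\theta(1-\gamma^{|u|}),\qquad x_{-a}(u)\ge\theta(1-\gamma^{|u|})-2\eta .\tag{3}$$
Stop $u$ when $x_{-a}(u)$ first reaches $c$. Since $x_{-a}(u)\le T(1-\gamma^{|u|})$, the stopped word satisfies
$$x_{-a}(u)=c+O(\eta),\qquad c/T\le1-\gamma^{|u|}\le c/\theta+O(\eta).\tag{4}$$

A *gift* of player $a$ from $h$, of type $t\in\{0,1,2\}$, is the following word. Player $-a$ complies throughout. Player $a$ complies for $t$ rounds, deviates once, cooperates along the stopped word $u$ from the history then reached, and deviates once more.

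By (4), all gifts have length at most some $\Lambda=\Lambda(\gamma)$. The three gifts from $h$ end at incomparable histories. A strategy *follows* a word from $h$ if it plays its own component of each successive letter.

**Lemma 1.** *For small $\eta$ the following holds. Let $w$ be a gift of $a$ from $h$, and let $w'$ be a gift of $-a$ from $hw$. Suppose that a strategy $s$ of $-a$ follows $ww'$. Suppose also that, at each history obtained by leaving this path in one step, the optimal value against $s$ is within $\eta/(1-\gamma)$ of $U_a$. Then every best response to $s$ follows $w$.*

*Proof.* Write the cooperative part of $w$ as $u=u'u''$. Applying (3) to $u''$ and $u'$, and then (4), we obtain
$$\begin{aligned}\gamma^{|u'|}x_a(u'')&\ge\theta(\gamma^{|u'|}-\gamma^{|u|})-x_{-a}(u)+x_{-a}(u')\\&\ge\theta(1-\gamma^{|u|})-c-O(\eta)\\&\ge\theta c/T-c-O(\eta).\end{aligned}$$
At any position of $w$, player $a$ may complete $w$, follow $w'$, leave the path in the last round of $w'$, and then play optimally. By (4), $w'$ contributes at least $(1-c/\theta)c-O(\eta)$, discounted to the start of $w$. The boundedly many rounds outside the cooperative parts, and the final continuation value, contribute $O(\eta)$. The excess payoff of this plan, discounted to the start of $w$, is therefore at least
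$$\frac{\theta c}{T}-\frac{c^2}{\theta}-O(\eta)=\frac{\theta c}{2T}-O(\eta).$$
Leaving $w$ at the given position has excess payoff $O(\eta)$. For small $\eta$, following is strictly better. ∎

*Proof of Proposition 1.* Choose $L$ with $\gamma^LT\le\eta$. Call $(h,n)$ *clean* if no history in $B(h,\Lambda+L)$ errs in those of the games $n,n-1,n-2$ that exist. If (S1) holds, we can fix $\varepsilon>0$ such that every pair is clean with probability at least $11/12$.

The *successors* of $(h,n)$ are the three pairs $(hw,n-1)$, where $w$ is a gift of $a(n)$ from $h$. Call $(h,0)$ *good* if it is clean. For $n\ge1$, call $(h,n)$ good if it is clean and has at least two good successors. Let $b_n$ be the supremum over $h$ of the probability that $(h,n)$ is not good. By (F2), $b_n\le1/12+3b_{n-1}^2$, so $b_n\le1/6$ for all $n$.

Fix a history $h_K$ and a large $K$. A sequence $\tau=(t_K,\dots,t_1)$ of types determines a path through $h_K,\dots,h_0$. Here $h_{n-1}=h_nw_n$, and $w_n$ is the gift of $a(n)$ of type $t_n$. We append the gift $w_0$ of player 2 of type 0. Let $E_\tau$ be the event that all the pairs $(h_n,n)$ are clean. If $(h_K,K)$ is good, at least $2^K$ of these events occur. Thus
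$$\sum_\tau\Pr(E_\tau)\ge\tfrac56\,2^K.\tag{5}$$

On $E_\tau$, modify $s_0$ along $w_0$ so that it follows $w_0$. This reverses a fixed set of at most $\Lambda$ correct entries. The image $\tilde E_\tau$ of $E_\tau$ therefore satisfies $\Pr(\tilde E_\tau)\ge\varepsilon^\Lambda\Pr(E_\tau)$.

Let $\tilde s_n$ be the modified process. By (F2), it agrees with $s_n$ off the path. We claim that, for $0\le n\le K$:

1. $\tilde s_n$ follows $w_n$ from $h_n$;
2. $\tilde s_n=s_n$ on the part of the path before $h_n$.

Both statements hold for $n=0$. Assume them for $n-1$. Then $\tilde s_{n-1}$ complies along $w_n$, by cleanliness, and it follows $w_{n-1}$. Cleanliness and (F1) give the required values off the path, so Lemma 1 proves the first statement.

For the second statement, let $n<K$. The last letter of $w_{n+1}$ is a deviation of player $a(n-1)$. By cleanliness, both $s_{n-1}$ and $\tilde s_{n-1}$ comply there. The learner of game $n$ thus cannot reach $h_n$ from an earlier history, and the decision problems at those histories are unchanged. This proves the claim.

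If two sequences first differ at $t_n$, the first statement requires $\tilde s_n$ to make its first deviation from $h_n$ in two different rounds. The events $\tilde E_\tau$ are therefore disjoint. Now (5) gives $1\ge\frac56\varepsilon^\Lambda2^K$ for every $K$, which is impossible. ∎

### 3.2 Case 2: $v_1+v_2>T+S$

Let $v$ be the mean payoff of a periodic sequence of outcomes $\omega_0,\dots,\omega_{q-1}$, with $v_1,v_2>P$ and $v_1+v_2>T+S$. For an integer $N$, define a strategy pair by the following automaton, started in regular state 0.

- In *regular state* $y\in\mathbb Z_q$, the outcome $\omega_y$ is prescribed, and compliance leads to regular state $y+1$. A deviation by player 2 alone leads to penalty state $N$. A deviation by player 1 alone leads to penalty state $2N$. The double deviation leads to penalty state $3N$.
- In *penalty state* $z\in\{1,\dots,3N\}$, the outcome $DD$ is prescribed. It leads to penalty state $z-1$, or to regular state 0 if $z=1$. Every other outcome leaves the state unchanged.

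A penalty must thus be served by actual mutual defection.

**Proposition 2.** *For large $N$, and then for all $\gamma$ sufficiently close to 1, this pair is a stable equilibrium. Its normalized values tend to $v$ in every state as $\gamma\to1$.*

The last assertion is immediate, since each state leads to the cycle within $3N$ rounds. For the rest, consider at each history the one-shot game with payoffs $r_a(\sigma)+\gamma U_a(h\sigma)$. For player $a$ in this game, define:

- $m$, the loss from deviating when the opponent complies;
- $m'$, the loss from deviating when the opponent deviates;
- $e$, the change in payoff caused by the opponent's deviation when $a$ complies.

Direct calculation gives Table 1. Its $O(1)$ terms are bounded independently of $N$, once $\gamma$ is close enough to 1 given $N$.

| state and player | $m$ | $m'$ | $e$ |
|---|---|---|---|
| regular, player 1 | $2Nv_1+O(1)$ | $2Nv_1+O(1)$ | $-Nv_1+O(1)$ |
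| regular, player 2 | $Nv_2+O(1)$ | $Nv_2+O(1)$ | $-2Nv_2+O(1)$ |
| penalty $z$, player $a$ | $l+(1-\gamma)U_a(z)$ | $g$ | $T-(1-\gamma)U_a(z)$ |

*Table 1: Incentives in the penalty automaton, with $P=0$.*

Compliance is strictly dominant in each of these games, so the pair is an equilibrium. By (F1), there is also $L$ with the following property.

- **(F3)** If $h$ errs in game $n\ge1$, then some history in $B(h\sigma,L)$ errs in game $n-1$, where $\sigma$ is one of the two outcomes compatible with $s_{n-1}(h)$.

The main deterministic step is that errors cannot sustain themselves along a single path. It is proved in Appendix A.

**Lemma 2.** *Let $(s_n)_{n\le n_0}$ be successive best responses on the extensions of a history $h_0$, with arbitrary tie-breaking and with $n$ unbounded below. Suppose that all errors lie on one infinite path from $h_0$ which contains no double deviation. Then there are no errors.*

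Call a pair of histories $(w,u)$ a *fork* if they are incomparable, or if $u$ extends $w$ through the double deviation at $w$.

**Lemma 3.** *There is $M$ with the following property. If $h$ errs in game $n>M$, then $B(h,M)$ contains a fork, each member of which errs in one of the games $n-M,\dots,n-1$.*

*Proof.* Otherwise take counterexamples with $M\to\infty$. We may assume that the automaton state at $h$ and the parity of $n$ are constant. Shift $h$ to the root, shift $n$ to a fixed $n_0$, and pass to a pointwise limit. By (F1), we obtain successive best responses $(s_n)_{n\le n_0}$ for which the root errs in game $n_0$. The set $Z$ of histories that err before game $n_0$ contains no fork.

Thus $Z$ lies on one path. If $Z$ is finite, continue the path by prescribed outcomes after its last element.

Suppose that the path contains a double deviation, for the first time at $w$. Then $Z$ has an element beyond it, so $w\notin Z$. The opponent therefore always complies at $w$, and no learner can enter that branch. Resetting all strategies on the branch to $\pi$ preserves the best-response relations and the error at the root. We then continue the path from $w$ by prescribed outcomes.

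Lemma 2 now shows that there is no error in game $n_0-1$. This contradicts (F3). ∎

*Proof of Proposition 2.* Put $M':=(M+1)(L+1)$ and $J:=|B(h,M')|$. Let
$$\alpha_n:=\sup_h\Pr(h\text{ errs in some game}\le n).$$

Suppose that $h$ errs in game $n$. If $n\le M$, iterating (F3) gives an initial error in $B(h,M')$. If $n>M$, take a fork $(w,u)$ from Lemma 3.

When $w$ and $u$ are comparable, consider the first error of $w$. Either it is an initial error, or the opponent complied at $w$ in the preceding game. In the latter case, (F3) gives an earlier error at an extension of $w$ outside the double-deviation branch. That history is incomparable with $u$.

In all cases, $B(h,M')$ contains an initial error, or two incomparable histories that err before game $n$. By (F2),
$$\alpha_0=\varepsilon,\qquad\alpha_n\le J\varepsilon+J^2\alpha_{n-1}^2 .$$
If $4J^3\varepsilon\le1$, induction gives $\alpha_n\le2J\varepsilon$ for all $n$. This proves (S1).

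Next let $\beta:=\sup_h\Pr(h\text{ errs infinitely often})$. If $h$ errs infinitely often, one fork $(w,u)$ is supplied by Lemma 3 infinitely often, so $u$ errs infinitely often. By the preceding argument, there is also an initial error at a proper prefix of $u$, or an error at a history incomparable with $u$, in either case within $B(h,M')$. Each such event is independent of the process below $u$. Hence
$$\beta\le J^2(\varepsilon+2J\varepsilon)\beta .$$
For small $\varepsilon$ this forces $\beta=0$, which proves (S2). ∎

*Proof of Theorem 1.* Equilibrium payoffs are feasible and individually rational, so Proposition 1 gives necessity. The set in the theorem is convex and contains $(R,R)$, at which the inequalities $v_a\ge P$ and $v_1+v_2\ge T+S$ are strict. The payoffs covered by Proposition 2 are therefore dense in it. The set of stable payoffs is closed by definition, which gives sufficiency. ∎

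### 3.3 Finite-memory initial conditions

*Proof of Theorem 2.* The laws of $s_0$ below any two histories differ only in the first $k$ levels, where $k$ is the memory length. They are therefore *comparable*: each is at most a fixed constant times the other. By (F2), the same is true of the laws of the whole process below these histories.

It thus suffices to derive a contradiction from the assumption that $\Pr(s_{n+2}(h)\ne s_n(h))\to0$ for one $h$, and hence for all $h$.

**Step 1: the probability of cooperation tends to zero.** Take a weak limit of the laws of $(s_n,s_{n+1},s_{n+2})$ along any subsequence of fixed parity. Its first and third components agree, so by (F1) it defines a random equilibrium. Independence and comparability pass to the limit. The value pairs $U(h)$ therefore have a common compact support $\mathcal K\subset[0,\infty)^2$.

The four pairs $U(h\sigma)$ are independent, so with positive probability they approximate any four points of $\mathcal K$. Passing to a limit gives the following property.

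- **(∗)** For any points $W_\sigma\in\mathcal K$, the game with payoffs $r(\sigma)+\gamma W_\sigma$ has a pure Nash equilibrium whose payoff belongs to $\mathcal K$.

Taking four equal points shows that $\gamma\mathcal K\subset\mathcal K$, and hence $0\in\mathcal K$.

Suppose that cooperation has positive probability at some history. The opponent of a cooperator has value at least $T$, and $T>l/\gamma^2$. After multiplying by a power of $\gamma$, and exchanging the players if necessary, we find $x\in\mathcal K$ with
$$l/\gamma<x_1\le l/\gamma^2,\qquad x_2\le x_1 .$$
Put $x$ at $CD$ and $0$ at the other three outcomes. The unique pure equilibrium is $CD$, so
$$y:=(\gamma x_1-l,\ \gamma x_2+T)\in\mathcal K .$$
Now put $x$ at $CD$ and $DC$, and put $y$ at $CC$ and $DD$. We have
$$\gamma(x_1-y_1)=(1-\gamma)\gamma x_1+\gamma l>l,$$
$$\gamma(y_2-x_2)\ge\gamma T-(1-\gamma)l/\gamma>\gamma^2T>g .$$
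Player 1 strictly prefers the two actions to differ, while player 2 strictly prefers them to agree. There is no pure equilibrium, contrary to (∗).

Every weak limit is therefore All-$D$. By comparability, $\sup_h\Pr(s_n(h)=C)\to0$.

**Step 2: this is impossible when $\gamma^2T>l$.** Choose $\xi>0$ with $\gamma\xi<\min\{g,\ l,\ \gamma^2T-l\}$. For $n\ge1$, call $h$ *quiet* if $V_n(h)<\xi$ and $V_{n+1}(h)<\xi$. Let
$$Q_n:=\inf_h\Pr(h\text{ is quiet}),\qquad p_n:=\inf_h\Pr(s_n(h)=C).$$

A learner defects when the continuation values after both of the learner's cooperative outcomes are below $\xi$. By (F1) and induction, $h$ is therefore quiet if $s_0$ defects on a sufficiently large $B(h,d)$. Thus $Q_n>0$. If the probability of cooperation tends to zero, (F1) also gives $Q_n\to1$.

Write outcomes with the action of player $a(n+1)$ first. For any history $u$, the inequality $V_{n+1}(u)\ge\gamma T$ holds on each of two disjoint events:

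- $s_n(u)=C$;
- $s_n(u\,DD)=C$, while $u\,DC$ and $u\,CC$ are quiet, so that $s_n(u)=D$.

Its probability is thus at least $(1+Q_n^2)p_n$.

Suppose that this inequality holds at $u=h\,CD$, and that the other three one-step extensions of $h$ are quiet. Then $s_n(h)=D$. Since $\gamma^2T-l>\gamma\xi$, we also have $s_{n+1}(h)=C$. Independence yields
$$p_{n+1}\ge Q_n^3(1+Q_n^2)\,p_n .\tag{6}$$

Moreover $p_1>0$. Indeed $s_1(h)=C$ if $s_0$ defects at $h$, cooperates at $h\,CD$, and defects on a large $B(h\,DD,d)$. By (6), all $p_n$ are positive, and $p_{n+1}\ge\frac32p_n$ for large $n$. This contradicts Step 1 and proves the first assertion.

By Fatou's lemma, each history has probability at least $\delta$ of changing action infinitely often. These events are independent for the $4^d$ histories of length $d$. Hoeffding's inequality and the Borel–Cantelli lemma give the second assertion. ∎

**Corollary.** *For every $\gamma$, no finite-memory equilibrium other than All-$D$ is stable. All-$D$ is stable if $T+S<2P$, and it is unstable if $\gamma^2>(P-S)/(T-P)$.*

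*Proof.* Suppose that a finite-memory equilibrium satisfies (S2). By comparability, the almost sure limits below all histories coincide. The equilibrium is then independent of the history, so it is All-$D$. Step 2 proves the instability assertion.

If $T<l$, Lemma 2 holds for All-$D$, as shown at the end of Appendix A. The proofs of Lemma 3 and Proposition 2 then apply without change. ∎

### 3.4 Summary

Table 2 collects the results.

| equilibrium | stable? |
|---|---|
| WSLS, Grim, or any other with finite memory, except All-$D$ | no |
| All-$D$ | yes if $T+S<2P$; no if $\gamma^2>(P-S)/(T-P)$ |
| all payoffs in some subgame close to a $v$ with $v_1+v_2<T+S$ | no, for patient players |
| penalty automaton with $v_1+v_2>T+S$ | yes, for large $N$ and patient players |

*Table 2: Stability under mutual reinforcement learning.*

The threshold $T+S$ has a simple interpretation. A stray stretch of cooperation in one strategy is a reward that the next learner will pay to reach. The payment is itself cooperation, one stretch earlier, and it becomes the reward of the following learner.

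Unilateral cooperation guarantees a joint payoff of $T+S$ per round. If the equilibrium yields less, each reward finances a larger one, and errors multiply through the tree of histories. If the equilibrium yields more, suitable penalties make each reward smaller than the preceding one.

## 4. Numerical example

Take $(R,S,T,P)=(4,0,6,1)$, the payoffs used in [2]. The feasible and individually rational set is the quadrilateral with vertices $(1,1)$, $(5.5,1)$, $(4,4)$ and $(1,5.5)$. Theorem 1 removes the part below the segment from $(1,5)$ to $(5,1)$, which is $16/27$ of the area. Theorem 2 applies for $\gamma>\sqrt{2/5}\approx0.632$. In particular, it applies at $\gamma=0.9$, where All-$D$, Grim and WSLS are all equilibria.

For the donation game $(R,S,T,P)=(b-c,-c,b,0)$, Theorem 2 applies when $\gamma^2>c/b$. Theorem 1 says that an individually rational payoff is stable exactly when at least half of all moves are cooperative.

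## 5. Conclusion

When learners may condition on the complete history, their fixed points are subgame perfect equilibria, but stability is a strictly stronger requirement. It removes exactly the payoffs whose sum is below that of unilateral cooperation. For $T+S>2P$ and patient players, it also removes every finite-memory equilibrium. Full cooperation remains stable, supported by a finite automaton that remembers unserved penalties indefinitely.

Our results concern unbounded memory and a perturbation of the initial strategy only. Three questions remain open:

1. Are the penalty automata stable when new errors occur in every game?
2. What is the final outcome when memory is large but bounded?
3. What replaces the line $v_1+v_2=T+S$ in general stage games?

## Appendix A. Proof of Lemma 2

Let $h_0,h_1,\dots$ be the path. Fix a game $n$ with learner $a$, and put
$$\Delta(t):=V_n(h_t)-U_a(h_t).$$
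Let $\chi(t)=1$ if $h_t$ errs in game $n-1$, and $\chi(t)=0$ otherwise. Write $m(t),m'(t),e(t)$ for the entries of Table 1 at $h_t$. Off the path we have $V_n=U_a$. Equation (1) therefore leaves three possibilities.

**(i)** The opponent's action at $h_t$ leaves the path. The learner complies, and $\Delta(t)=\chi(t)e(t)$.

**(ii)** The opponent follows the path, whose next letter is a deviation of $a$. Then $\chi(t)=0$ and
$$\Delta(t)=\max\{0,\ \gamma\Delta(t+1)-m(t)\}.$$
An error here is called a *pursuit*. It requires $\gamma\Delta(t+1)\ge m(t)$.

**(iii)** The opponent follows the path, in whose next letter $a$ complies. Put $\mu(t)=m(t)$ if $\chi(t)=0$, and $\mu(t)=m'(t)$ otherwise. Then
$$\Delta(t)=\chi(t)e(t)+\max\{\gamma\Delta(t+1),\ -\mu(t)\}.$$
An error here is called an *escape*. It requires $\gamma\Delta(t+1)\le-\mu(t)$.

We count errors with weights $\lambda^t$, where $\lambda\in(\gamma,1)$ is chosen below. Let $F_n$ and $G_n$ be the total weights of pursuits in game $n$ at penalty and regular states, respectively. Let $Y_n$ and $X_n$ be the corresponding weights of escapes. All four are at most $1/(1-\lambda)$.

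### A.1 Pursuits

Let $\underline m_a$ be the minimum of $m$, and $\bar e_a$ the maximum of $e$, over the penalty states of player $a$. As $\gamma\to1$, they tend to $l+v_a$ and $T-v_a>0$. The hypothesis $v_1+v_2>T+S$ says that $T-v_a<l+v_{-a}$. Hence there is $\rho<1$, independent of $N$, such that
$$\bar e_a\le\rho\,\underline m_{-a}\tag{7}$$
for $\gamma$ close to 1.

For large $N$, Table 1 gives $e<0$ and $m\ge\nu N$ at regular states, where $\nu:=\frac12\min\{v_1,v_2\}$. At penalty states, $0<e\le T$.

Writing $x^+=\max\{x,0\}$, in each of (i)–(iii) we have
$$\Delta(t)^++m(t)\,\mathbf 1[\text{pursuit at }t]\le\gamma\Delta(t+1)^++\chi(t)e(t)^+ .$$
Multiply by $\lambda^t$ and sum over $t$. Since $\Delta$ is bounded and $\lambda>\gamma$, the terms containing $\Delta$ can be dropped. This gives
$$\underline m_aF_n+\nu NG_n\le\bar e_a(F_{n-1}+Y_{n-1}).\tag{8}$$

### A.2 Escapes

Call $t$ a *source* if its state is regular and $\chi(t)=1$. At every other position,
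$$\Delta(t)\ge\min\{0,\ \gamma\Delta(t+1)\}.\tag{9}$$
Choose $L'$ such that $\gamma^{L'}T/(1-\gamma)$ is smaller than every $m$ and $m'$. By (9), an escape at $t$ requires a source in $[t,t+L']$. Assign it to the first such source.

*Each source receives at most $q+3$ escapes.* Consider two escapes $t_1<t_2$ that are assigned to the same source and are not sources themselves. We have $\Delta(t_2)\ge-\mu(t_2)$, so (9) gives $\mu(t_1)\le\gamma\mu(t_2)$. These escapes therefore have distinct values of $\mu$.

There are at most $q$ such values at regular states. At penalty states with $\chi=1$, the value is $g$.

It remains to consider an escape at penalty state $z$ with $\chi=0$. Write $m_z$ for the value of $m$ at that state. At every position with penalty state $z$ we have $\Delta\ge-m_z$, by (i)–(iii) and $e-g>-m_z$. For $z\ge2$, the next state on the path is $z-1$, and
$$\gamma m_{z-1}=\gamma l+(1-\gamma)U_a(z)<m_z .$$
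Such an escape is thus possible only for $z=1$. This gives at most $q+2$ values of $\mu$. Allowing one more escape at the source itself proves the bound.

*An escape of player 1 at a regular state is assigned to a pursuit of player 2.* Suppose first that the escape is at the source itself. Then the opponent's error follows the path, so it is a pursuit.

Suppose next that the source $t'$ lies beyond the escape $t$, and is an escape of player 2. Case (i) gives $\Delta(t')=-Nv_1+O(1)$. For large $N$, (9) then gives
$$\gamma\Delta(t+1)\ge-Nv_1-O(1)>-m(t),$$
because $m(t)=2Nv_1+O(1)$. This excludes an escape at $t$.

Now choose $\lambda$ with $\lambda^{L'}\ge1/2$, and put $\kappa:=2(q+3)$. We have shown that
$$X_n+Y_n\le\kappa(G_{n-1}+X_{n-1})\ \text{ for all }n,\qquad X_n\le\kappa G_{n-1}\ \text{ for odd }n.$$
With $G:=\sup_nG_n$, these inequalities imply
$$X_n\le\kappa(1+\kappa)G,\qquad Y_n\le3\kappa^3G.\tag{10}$$

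### A.3 Conclusion of the proof

Let $\Phi:=\sup_n\big(\underline m_{a(n)}F_n+\nu NG_n\big)<\infty$. Combining (7), (8) and (10), we obtain
$$\Phi\le\Big(\rho+\frac{3\kappa^3T}{\nu N}\Big)\Phi .$$
The constants $\rho$, $\kappa$ and $\nu$ do not depend on $N$. For large $N$ the factor is less than 1, so $\Phi=0$. There are no pursuits, and by (10) there are no escapes. ∎

For All-$D$ there is a single state, with $m=l$, $m'=g$ and $e=T$. Inequality (9) holds everywhere, so there are no escapes. Inequality (8) becomes $lF_n\le TF_{n-1}$. If $T<l$, the bounded sequence $(F_n)_{n\le n_0}$ must vanish, as required in the Corollary.
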